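# A SHORT PROOF OF THE REGRET BOUND FOR REINFORCEMENT LEARNING WITH EX-POST MAX-MIN FAIRNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Online-ReOpt, an algorithm that maximizes the expected minimum of $K$ time-average rewards by calling an oracle for scalar rewards. We give a short, self-contained proof of its regret bound. The proof treats each episode as one round of exponential weights and follows a soft minimum of the collected rewards. It needs no convex duality and no estimate of how the weights drift within an episode. The algorithm and its assumptions are unchanged. The constants $114$ and $144$ improve to $10$ and $5/2$ when the oracle's exponent $\beta$ is at most $1$. We also find the exact range of $\beta$ in which the original inequality is true, and we prove the generalization to concave objectives.

## 1 INTRODUCTION

An agent who collects several types of rewards may have to balance them along the one trajectory that it follows. *Ex-post* max-min fairness expresses this goal by taking the minimum over reward types before taking the expectation. Anonymous (n.d.), henceforth the source paper, calls this problem RL-MMF and proposes the algorithm Online-ReOpt for it. Given a scalar-reward oracle with error $D_{\rm lin}/n^\beta$ over $n$ steps, its main theorem states that

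$$\mathrm{Reg}(T)\le \frac{114\sqrt{\log K}}{T^{1/3}}+\frac{144D_{\rm lin}}{T^{\beta/3}}.\tag{1}$$

The proof there writes the objective through its Fenchel dual and introduces a scalarization at every time step, although the algorithm uses only one per episode. It applies a cited regret bound for Follow-The-Regularized-Leader (FTRL) to this auxiliary sequence. It then bounds the drift between the auxiliary and the actual scalarizations, using the duality between strong convexity and smoothness. Finally, it identifies entropic FTRL with the algorithm's weights.

Our main contribution is a proof that needs none of these steps. The algorithm's weights are exactly exponential weights on the *episode totals*. With one round per episode, there is therefore no delay to account for. The whole proof is in Section 5, and its tools are Jensen's inequality and one-variable calculus.

The source paper states (1) for all $\beta>0$, but its estimate of the oracle term presupposes $\beta\le1$. Some restriction is necessary: we show that (1) holds in general if and only if $\beta\le\beta^*=2.9938\ldots$. Thus we prove (1) for every exponent for which it is true.

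## 2 RELATED WORKS

The only earlier proof of (1) that we know is in Appendix C of the source paper. Cheung (2019) studies ex-post concave objectives in unknown MDPs through delayed gradient updates, building on Agrawal & Devanur (2014). Shimkin & Shwartz (1993) and Mannor & Shimkin (2004) steer an average reward vector by switching among policies for scalar rewards. Zahavy et al. (2021) reduce the *ex-ante* concave problem to a sequence of scalar problems.

Our ingredients come from online learning, and we do not claim them as new. Section 5.2 is the classical analysis of exponential weights (Freund & Schapire, 1997; Cesa-Bianchi & Lugosi, 2006), including Hoeffding's lemma, written for rounds of unequal size. Chernov & Zhdanov (2010) and Chernov (2010) handle a decreasing learning rate by the same use of Jensen's inequality; see also de Rooij et al. (2014). Perchet (2013) uses this potential for approachability in the supremum norm. Treating a block of steps as one round is the mini-batching idea used by Arora et al. (2012). Appendix B uses the be-the-leader argument (Kalai & Vempala, 2005). Our observation is that Online-ReOpt, as it stands, admits the analysis by blocks.

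## 3 MODEL

**Set up.** We use the model of the source paper. The state and action sets are finite. Action $a$ at state $s$ produces a next state with law $p(\cdot|s,a)$ and a reward vector in $[-1,1]^K$ with mean $v(s,a)$. The two may be correlated, and given $(s,a)$ they are independent of the past.

**Objective.** Let $V_t$ be the reward vector at time $t$, and let $\bar V_{1:T}=\frac1T\sum_{t=1}^TV_t$. The agent maximizes $\mathbb E[g(\bar V_{1:T})]$. Outside Appendix B, $g$ is $g_{\min}(u)=\min_ku_k$.

### 3.1 REGRET

Let $\mathcal V\subseteq[-1,1]^K$ be the polytope of vectors $\sum_{s,a}v(s,a)x(s,a)$, where $x$ ranges over the probability distributions on state-action pairs that satisfy

$$\sum_ax(s,a)=\sum_{s',a'}p(s|s',a')\,x(s',a')\qquad\text{for all }s.$$

Let $v^*$ maximize $g$ over $\mathcal V$, so that $g(v^*)$ is the source paper's benchmark $\mathrm{opt}(\mathsf P(g))$. The regret is

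$$\mathrm{Reg}(T)=g(v^*)-\mathbb E[g(\bar V_{1:T})].$$

An *optimization oracle* $\Lambda$, with parameters $D_{\rm lin},\beta>0$, maps $\vartheta\in\mathbb R^K$ to a stationary policy. From every initial state and for every $n\ge1$, this policy satisfies

$$\mathbb E[\vartheta^\top\bar V_{1:n}]\ge\max_{u\in\mathcal V}\vartheta^\top u-\frac{D_{\rm lin}}{n^\beta}.\tag{2}$$

## 4 ONLINE-REOPT ALGORITHM FOR RL-MMF

Let $\tau(m)=\lfloor m^{3/2}\rfloor$. Episode $m=1,2,\ldots$ consists of the times $\tau(m)\le t<\tau(m+1)$. Throughout episode $m$, Online-ReOpt follows the policy $\Lambda(\vartheta_{\tau(m)})$, where

$$\vartheta_{t,k}=\frac{\exp\big(-\eta_{t-1}\sum_{q<t}V_{q,k}\big)}{\sum_{\kappa=1}^K\exp\big(-\eta_{t-1}\sum_{q<t}V_{q,\kappa}\big)},\qquad \eta_t=\frac{\sqrt{\log K}}{\max\{t,1\}^{2/3}}.\tag{3}$$

### 4.1 THEORETICAL GUARANTEES

**Theorem 1** *Let $0<\beta<3$. For every RL-MMF instance and every $T\ge1$, Online-ReOpt satisfies*

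$$\mathrm{Reg}(T)\le\frac{10\sqrt{\log K}}{T^{1/3}}+\Big(1+\frac3{3-\beta}\Big)\frac{D_{\rm lin}}{T^{\beta/3}}.\tag{4}$$

The first term is the regret of exponential weights over the episodes. The second collects the oracle's errors. Its coefficient is at most $5/2$ for $\beta\le1$ and at most $101$ for $\beta\le2.97$, so (4) implies (1) whenever $\beta\le2.97$.

The remaining exponents are settled in Appendix A. Define

$$c_\beta=\int_0^1\Big(\tfrac32y^{1/3}\Big)^{-\beta}dy,$$

which equals $(2/3)^\beta\cdot 3/(3-\beta)$ for $\beta<3$ and is infinite otherwise. Let $\beta^*=2.9938\ldots$ be the unique positive solution of $c_\beta=144$.

**Proposition 1** *Inequality (1) holds for all instances, all horizons and all oracles with exponent $\beta$ if and only if $c_\beta\le144$, that is, $\beta\le\beta^*$.*

The generalization to concave $g$ is in Appendix B. The proof of Theorem 1 uses neither appendix.

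## 5 ANALYSIS OF ONLINE-REOPT

Fix $T$, and let $M$ be the episode containing $T$. Episode $m$ has scheduled length $L_m=\tau(m+1)-\tau(m)$. Let $\ell_m$ be the number of its steps played by time $T$, so that $\ell_m=L_m$ for $m<M$. These numbers are deterministic. Let $X_m\in[-\ell_m,\ell_m]^K$ be the total reward in those steps, and put $S_m=X_1+\dots+X_m$ and $\lambda_m=\eta_{\tau(m)-1}$.

**Proof of Theorem 1.** We use two claims, proved in Sections 5.1 and 5.2. First, every time $t$ in episode $m$ satisfies

$$t^{1/3}\le L_m\le3\max\{t-1,1\}^{1/3}.\tag{5}$$

Second, on every trajectory,

$$\min_kS_{M,k}\ge\sum_{m=1}^M\vartheta_{\tau(m)}^\top X_m-10\sqrt{\log K}\;T^{2/3}.\tag{6}$$

Condition on the history at the start of episode $m$. This fixes the scalarization, the policy and the starting state. Applying (2) with $n=\ell_m$ and $u=v^*$, and then averaging over the history, gives

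$$\mathbb E\big[\vartheta_{\tau(m)}^\top(X_m-\ell_mv^*)\big]\ge-D_{\rm lin}\,\ell_m^{1-\beta}.\tag{7}$$

Since $\vartheta_{\tau(m)}$ is a probability vector, $\vartheta_{\tau(m)}^\top v^*\ge g_{\min}(v^*)$. Taking expectations in (6) and dividing by $T=\sum_m\ell_m$, we obtain, for every $\beta>0$,

$$\mathrm{Reg}(T)\le\frac{10\sqrt{\log K}}{T^{1/3}}+\frac{D_{\rm lin}}T\sum_{m=1}^M\ell_m^{1-\beta}.\tag{8}$$

By (5), each time $t$ in an episode $m<M$ contributes $L_m^{-\beta}\le t^{-\beta/3}$ to the sum. For $\beta<3$, the last episode contributes $\ell_M^{1-\beta}\le\ell_M^{1-\beta/3}\le T^{1-\beta/3}$. Hence

$$\sum_{m=1}^M\ell_m^{1-\beta}\le T^{1-\beta/3}+\int_0^Tt^{-\beta/3}\,dt=\Big(1+\frac3{3-\beta}\Big)T^{1-\beta/3},\tag{9}$$

and (4) follows. ∎

### 5.1 PROVING (5), WHICH BOUNDS THE EPISODE LENGTHS

The first five episodes have lengths $1,3,3,3,3$ and end at time $13$, so they satisfy (5). For every $m$, the mean value theorem gives

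$$\tfrac32\sqrt m-1\le L_m\le\tfrac32\sqrt{m+1}+1.$$

For $m\ge6$, this implies $\sqrt{m+1}\le L_m\le3\sqrt{m-1}$. Then (5) follows from $t\le(m+1)^{3/2}$ and $t-1\ge m^{3/2}-2\ge(m-1)^{3/2}$.

### 5.2 PROVING (6), WHICH BOUNDS THE MINIMUM REWARD

For $K=1$, (6) is an identity. For $K\ge2$, define the soft minimum

$$\Phi_\lambda(S)=-\frac1\lambda\log\Big(\frac1K\sum_{k=1}^Ke^{-\lambda S_k}\Big).$$

We have $\Phi_\lambda(0)=0$, and keeping only the largest summand gives $\Phi_\lambda(S)\le\min_kS_k+(\log K)/\lambda$. Also, $\Phi_{\lambda'}\ge\Phi_\lambda$ for $0<\lambda'\le\lambda$, by Jensen's inequality for the concave map $z\mapsto z^{\lambda'/\lambda}$.

Fix an episode $m$, and let $\psi(z)=\log\sum_k\vartheta_{\tau(m),k}\,e^{-zX_{m,k}}$. Then $\psi(0)=0$ and $\psi'(0)=-\vartheta_{\tau(m)}^\top X_m$. The second derivative $\psi''(z)$ is the variance of $X_{m,k}$ when $k$ has probability proportional to $\vartheta_{\tau(m),k}\,e^{-zX_{m,k}}$, so $\psi''\le\ell_m^2$. By (3), $\vartheta_{\tau(m),k}$ is proportional to $e^{-\lambda_mS_{m-1,k}}$. Together with Taylor's theorem, this gives

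$$\Phi_{\lambda_m}(S_m)-\Phi_{\lambda_m}(S_{m-1})=-\frac{\psi(\lambda_m)}{\lambda_m}\ge\vartheta_{\tau(m)}^\top X_m-\frac{\lambda_m\ell_m^2}2.$$

The rates $\lambda_m$ are non-increasing, so changing the rate between episodes can only raise $\Phi$. Summing over $m$ yields

$$\min_kS_{M,k}+\frac{\log K}{\lambda_M}\ge\Phi_{\lambda_M}(S_M)\ge\sum_{m=1}^M\vartheta_{\tau(m)}^\top X_m-\sum_{m=1}^M\frac{\lambda_m\ell_m^2}2.$$

Here $(\log K)/\lambda_M\le\sqrt{\log K}\,T^{2/3}$. By (5) at $t=\tau(m)$, we have $\lambda_m\ell_m^2\le9\sqrt{\log K}$. Finally, $M\le2T^{2/3}$ because $M^{3/2}<T+1$. The last sum is therefore at most $9\sqrt{\log K}\,T^{2/3}$, which proves (6).

## REFERENCES

S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. In *ACM Conference on Economics and Computation*, 2014.

Anonymous. Reinforcement learning with ex-post max-min fairness. Manuscript under double-blind review, n.d.

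R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. arXiv:1206.6400, 2012.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Chernov. On Theorem 2.3 in "Prediction, Learning, and Games" by Cesa-Bianchi and Lugosi. arXiv:1011.5668, 2010.

A. Chernov and F. Zhdanov. Prediction with expert advice under discounted loss. arXiv:1005.1918, 2010.

W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.

S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, hedge if you must. *J. Mach. Learn. Res.*, 15, 2014.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1), 1997.

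A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3), 2005.

S. Mannor and N. Shimkin. A geometric approach to multi-criterion reinforcement learning. *J. Mach. Learn. Res.*, 5, 2004.

V. Perchet. Approachability, regret and calibration; implications and equivalences. arXiv:1301.2663, 2013.

N. Shimkin and A. Shwartz. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automat. Control*, 38(1), 1993.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. arXiv:2106.00661, 2021.

## A THE EXACT RANGE OF $\beta$

We prove the two directions of Proposition 1.

### A.1 PROVING THAT $c_\beta\le144$ IS SUFFICIENT

By Theorem 1, we may assume $2.97<\beta<3$. Section 5.1 gives $L_m\ge\sqrt m$ and $L_m+1\ge\frac32\sqrt m$. By the mean value theorem,

$$L_m^{1-\beta}\le(L_m+1)^{1-\beta}+2L_m^{-\beta}\le\big(\tfrac32\sqrt m\big)^{1-\beta}+2m^{-5/4}.$$

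We sum this over $m\le M-1\le T^{2/3}$, using $\sum_m2m^{-5/4}\le10$, and add $\ell_M^{1-\beta}\le1$. This gives

$$\sum_{m=1}^M\ell_m^{1-\beta}\le12+\int_1^{T^{2/3}}\big(\tfrac32\sqrt x\big)^{1-\beta}dx=12+c_\beta\big(T^{1-\beta/3}-1\big)\le144\,T^{1-\beta/3}.\tag{10}$$

Now (8) implies (1).

### A.2 PROVING THAT $c_\beta\le144$ IS NECESSARY

For each $\delta\in(0,1)$ and each $T$, we build an instance and an oracle, and test (1) at horizon $T$. Put

$$D_{\rm lin}=\delta^2(1+\delta)^\beta T^{\beta/3},\qquad\varepsilon_m=\min\{\delta,\ \delta^2T^{\beta/3}L_m^{-\beta}\}\quad(2\le m\le M).$$

**Instance.** Let $K=2$. The states are $1,\ldots,2T+1$, and the initial state is $1$. From $s\le2T$, all actions lead to $s+1$. They offer the deterministic rewards $(0,0)$, $(1,0)$, $(1,1)$ and $-(\varepsilon_m,\varepsilon_m)$ for $2\le m\le M$. The last state is absorbing with reward $(0,0)$. Hence $\mathcal V=\{(0,0)\}$.

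**Oracle.** On input $(1/2,1/2)$, the oracle's policy takes $(1,0)$ at all states $s\le2T$. For $2\le m\le M$, consider the probability vector with first coordinate $1/(1+e^{\lambda_m})$. On this input, the policy takes $-(\varepsilon_m,\varepsilon_m)$ at the states $\tau(m),\ldots,\tau(m)+\ell_m-1$, and $(1,1)$ at the other states $s\le2T$. These inputs are distinct, since $\lambda_2>\lambda_3>\dots>0$. On all other inputs, the policy always takes $(0,0)$.

Condition (2) needs checking only for the policies indexed by $m\ge2$. A run of $n\le(1+\delta)L_m$ steps has average reward at least $-\varepsilon_m\ge-D_{\rm lin}/n^\beta$. A longer run that meets a negative reward loses at most $\delta\ell_m$ from such rewards. It either avoids the absorbing state or passes through all of $T+1,\ldots,2T$. So it earns $1$ on at least $\min\{n-\ell_m,T\}\ge\delta\ell_m$ steps, and its total is non-negative. Thus (2) holds for all $n$ and all initial states.

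**Regret.** By induction, from the first step onward the type-1 total exceeds the type-2 total by exactly $1$, and episode $m\ge2$ uses the policy indexed by $m$. Hence $\mathrm{Reg}(T)=\frac1T\sum_{m=2}^M\ell_m\varepsilon_m$. As $T\to\infty$, the episode containing $\lceil yT\rceil$ has length asymptotic to $\frac32(yT)^{1/3}$. By bounded convergence,

$$\mathrm{Reg}(T)\to\delta^2\int_0^1\min\Big\{\frac1\delta,\ \big(\tfrac32y^{1/3}\big)^{-\beta}\Big\}\,dy.$$

The right side of (1) tends to $144\,\delta^2(1+\delta)^\beta$. If (1) always holds, then dividing by $\delta^2$ and letting $\delta\to0$ gives $c_\beta\le144$ by monotone convergence. ∎

## B GENERALIZATION TO CONCAVE $g$

The source paper's Theorem 3 extends (1) to concave objectives, with $\|\mathbf 1_K\|R$ in place of $\sqrt{\log K}$, where $R$ is defined below. Its general algorithm computes a subgradient at every time step. We therefore keep its idea of bounding the drift, but we prove the required estimates directly.

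### B.1 MODEL AND ALGORITHM

Let $g$ be concave and $G$-Lipschitz on $[-1,1]^K$ for a norm $\|\cdot\|$, and put $B=\|\mathbf 1_K\|$. The regularizer $F$ is 1-strongly convex for the dual norm $\|\cdot\|_*$, and its domain lies in the dual ball of radius $G$. Shift $F$ so that its minimum is $0$, and let $R^2$ be its maximum on its domain. Define

$$f_t(\theta)=\max_{u\in[-1,1]^K}\{g(u)+\theta^\top(u-V_t)\}.$$

With $w_t\in\partial f_t(\theta_t)$ and $W_t=w_1+\dots+w_t$, the algorithm sets, for $t\ge0$,

$$\theta_{t+1}=\operatorname*{argmin}_\theta\Big\{\theta^\top W_t+\frac{F(\theta)}{\eta_t}\Big\},\qquad\eta_t=\frac R{B\max\{t,1\}^{2/3}}.\tag{11}$$

Episode $m$ uses the scalarization $\vartheta_{\tau(m)}=-\theta_{\tau(m)}$.

We state two conventions that the source paper's proof uses implicitly.

1. We have $\|u\|\le B$ on $[-1,1]^K$, as for every $\ell_p$ norm. Hence $\|w_t\|\le2B$.
2. At each point of $[-1,1]^K$, $g$ has a supergradient in $-\mathrm{dom}(F)$. This holds when $\mathrm{dom}(F)$ is the whole dual ball, and for $g_{\min}$ when it is the negated simplex.

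### B.2 PERFORMANCE GUARANTEE AND ANALYSIS

**Theorem 2** *For every $\beta>0$ and $T\ge1$, the algorithm above satisfies*

$$\mathrm{Reg}(T)\le\frac{97BR}{T^{1/3}}+\frac{D_{\rm lin}}T\sum_{m=1}^M\ell_m^{1-\beta}.$$

By (9) and (10), this gives the source paper's Theorem 3 for all $\beta\le\beta^*$.

**Proof of Theorem 2.** Choose $\theta^*\in\mathrm{dom}(F)$ such that $-\theta^*$ is a supergradient of $g$ at $\bar V_{1:T}$. Then $\sum_tf_t(\theta^*)=Tg(\bar V_{1:T})$. By definition, $f_t(\theta)\ge g(v^*)+\theta^\top(v^*-V_t)$ for all $\theta$. If $R=0$, then $\mathrm{dom}(F)$ is a single point, and these two facts with (7) finish the proof. For $R>0$, we claim that

$$\sum_{t=1}^Tw_t^\top(\theta^*-\theta_{t+1})\ge-BRT^{2/3},\qquad\|\theta_{t+1}-\theta_t\|_*\le4B\eta_t.\tag{12}$$

Let $t=\tau(m)+j$ with $0\le j<\ell_m$, and again write $\lambda_m=\eta_{\tau(m)-1}$. The subgradient inequality, followed by the second part of (12), gives

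$$\begin{aligned}f_t(\theta^*)&\ge g(v^*)+\theta_t^\top(v^*-V_t)+w_t^\top(\theta^*-\theta_t)\\&\ge g(v^*)+\theta_{\tau(m)}^\top(v^*-V_t)+w_t^\top(\theta^*-\theta_{t+1})-8B^2\lambda_m(j+1).\end{aligned}$$

Over episode $m$, the subtracted terms total $4B^2\lambda_m\ell_m(\ell_m+1)$. This is at most $48BR$, since (5) gives $\ell_m(\ell_m+1)\le12\max\{\tau(m)-1,1\}^{2/3}$. Summing over the $M\le2T^{2/3}$ episodes and using the first part of (12), we get

$$Tg(\bar V_{1:T})\ge Tg(v^*)+\sum_{m=1}^M\vartheta_{\tau(m)}^\top(X_m-\ell_mv^*)-97BRT^{2/3}.$$

Taking expectations and applying (7) gives the stated bound.

It remains to prove (12). Let $\Psi_t$ be the minimum value in (11). Since $F\ge0$ and $\eta_t\le\eta_{t-1}$, we have $\Psi_t\ge\Psi_{t-1}+w_t^\top\theta_{t+1}$, with $\Psi_0=0$. Hence

$$\sum_{t=1}^Tw_t^\top\theta_{t+1}\le\Psi_T\le W_T^\top\theta^*+R^2/\eta_T,$$

which is the first part.

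For the second part, (11) gives $-\eta_tW_t\in\partial F(\theta_{t+1})$. Adding the strong convexity inequalities at $\theta_t$ and $\theta_{t+1}$ gives

$$\|\theta_{t+1}-\theta_t\|_*^2\le(\eta_{t-1}W_{t-1}-\eta_tW_t)^\top(\theta_{t+1}-\theta_t).$$

Consequently,

$$\|\theta_{t+1}-\theta_t\|_*\le\|\eta_tW_t-\eta_{t-1}W_{t-1}\|\le2B\big[\eta_t+(t-1)(\eta_{t-1}-\eta_t)\big]\le4B\eta_t,$$

where the last step uses $(t-1)\eta_{t-1}\le t\eta_t$. ∎
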